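# A Short Proof of a Lyapunov Inequality for Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the Lyapunov inequality stated by Kvaternik and Pavel [1] for distributed gradient descent. The $m$ agents have costs with $L$-Lipschitz gradients and an $l$-strongly convex sum, and they communicate through a fixed, symmetric, primitive, doubly stochastic matrix with absolute spectral gap $\gamma$. We show that the inequality holds with positive decay coefficients for every step size below $\gamma l/(mL^2)$. This range contains that of [1] whenever $L$ is also a Lipschitz constant for the gradient of the sum, as the proof in [1] presumes. An example shows that the published statement can fail otherwise. Our threshold cannot be raised when $l/L$ is a positive integer among $m-2,m-4,\ldots$.**

## I. INTRODUCTION

In distributed optimization, a network of agents seeks the minimizer of a sum of costs, each known to only one agent. A basic method is that of Nedić and Ozdaglar [2], in which every agent averages its neighbours' estimates and takes a step along its own negative gradient. With a constant step size the estimates generally miss the minimizer, so one asks how close to it they eventually stay.

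Kvaternik and Pavel [1] address this question for a strongly convex collective cost, without assuming that the individual costs are convex. Their main result, Theorem 3.1 of [1], is a dissipation inequality for a Lyapunov function that combines the agents' disagreement with the suboptimality of their mean. Its proof writes the algorithm as a perturbation of an idealized system and bounds the perturbing terms. It then expands a square into six terms and absorbs the cross terms using three tuning parameters.

Several other analyses have appeared since. Those in [3] and [4] rely on convexity of the individual costs. The closest in its hypotheses is that of Choi and Kim [5], who derive coupled recursions for the norms of the mean error and of the disagreement, and then find an invariant box. Ren, Michelusi and Larsson [6] treat similar recursions as a two-dimensional linear system. Neither argument yields the inequality of [1], whose Lyapunov function involves the cost itself. Cost-based analyses, such as [7], [8] and [9], combine a descent lemma for the mean with a consensus lemma for the disagreement.

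Our proof uses elementary forms of these last two estimates, which are not ours. Our contribution is a choice of weights that makes them fit together exactly. Each estimate sees one of the two orthogonal components of the same gradient error, and we give these components the same coefficient. Adding the estimates then reassembles the error by the Pythagorean theorem. There are no auxiliary systems or lemmas, and no cross terms between the mean and the disagreement. The admissible step sizes can be read off directly.

One qualification is necessary. The proof in [1] uses $L=\max_i L_i$, the largest Lipschitz constant of the individual gradients, as a Lipschitz constant for their sum. Whenever $L$ does have this property, we recover the whole theorem, including its published step size range. This can always be arranged by taking $L=\sum_i L_i$. With $L=\max_i L_i$ and no such condition, the published range is false in general, as we show by example. Our own range needs no such condition.

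Section II fixes the setting. Section III contains the proof and discusses its consequences and sharpness, and Section IV concludes.

### A. General Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1\in\mathbb R^m$ for the vector of ones. The average of the entries of $v\in\mathbb R^m$ is $\bar v$. The matrices $\phi\triangleq\frac1m\mathbf 1\mathbf 1^T$ and $M\triangleq I-\phi$ are complementary orthogonal projections, so that

$$\|v\|^2=\|Mv\|^2+\|\phi v\|^2,\qquad \|\phi v\|^2=m\bar v^2. \tag{1}$$

A superscript $+$ marks the value of a quantity at the next iteration, and $\Delta F\triangleq F^+-F$.

## II. PROBLEM SETTING

The agents wish to minimize $J(y)=J_1(y)+\dots+J_m(y)$ over $y\in\mathbb R$. Our two assumptions are those of [1].

**A2.1:** (a) Each $J_i$ is differentiable, and $\nabla J_i$ is Lipschitz with constant $L_i>0$. (b) $J$ is strongly convex with constant $l>0$. ♢

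Let $y^*$ be the minimizer of $J$, let $J^*=J(y^*)$, and fix any $L\ge\max_iL_i$. For all $y,b\in\mathbb R$,

$$\tfrac l2b^2\le J(y+b)-J(y)-\nabla J(y)b\le\tfrac{mL}2b^2. \tag{2}$$

The left inequality is the definition of strong convexity. The right one follows by integrating $\nabla J$, which is $mL$-Lipschitz. Applying the left inequality at $y^*$, and also minimizing it over $b$, gives the familiar bounds [10]

$$\tfrac l2|y-y^*|^2\le J(y)-J^*\le\tfrac1{2l}|\nabla J(y)|^2. \tag{3}$$

**A2.2:** The weight matrix $P\in\mathbb R_+^{m\times m}$ is symmetric, doubly stochastic and primitive (hence irreducible). ♢

By the Perron–Frobenius theorem [11], $\lambda\triangleq\|P-\phi\|<1$. This number is the second largest eigenvalue modulus of $P$, which is how $\lambda_2(P)$ is used in the estimates of [1].

Let $x\in\mathbb R^m$ collect the agents' estimates, and put $d(x)\triangleq[\nabla J_1(x_1),\dots,\nabla J_m(x_m)]^T$. With step size $\alpha>0$, the algorithm is

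$$x^+=Px-\alpha d(x). \tag{4}$$

We use the constants

$$\gamma\triangleq1-\lambda,\qquad \sigma\triangleq\frac lm,\qquad c\triangleq\|d(\mathbf 1y^*)\|,\qquad \alpha^*\triangleq\frac{\gamma\sigma}{L^2}.$$

Note that $\sigma\le L$, by (2).

## III. MAIN RESULT

Following [1], we describe $x$ by its mean $y\triangleq\bar x$ and its deviation $z\triangleq Mx=x-\mathbf 1y$. The Lyapunov function of [1] is

$$V\triangleq\|z\|^2+U,\qquad U\triangleq\tfrac{2m}l\big(J(y)-J^*\big).$$

Theorem 3.1 of [1] asserts that along (4),

$$\Delta V\le-K_z\|z\|^2-K_y|y-y^*|^2+\alpha^2K \tag{5}$$

for some $K_z,K_y\in\mathbb R$ and $K>0$, and that $K_z$ and $K_y$ are positive when $0<\alpha<\min\{\bar\alpha_1,\bar\alpha_2\}$. Here $\bar\alpha_1$, given in closed form in [1, (27)], is the positive root of

$$\Big(2L^2+\frac{L^3}m\Big)\alpha^2+\Big(2L+\frac{4m^2L^2}{l^2}+\frac{L^4}{2l^2}\Big)\alpha=\frac{1-\lambda^2}2, \tag{6}$$

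and $\bar\alpha_2=\frac14\big(\frac Lm+2(\frac{mL}l)^2+1\big)^{-1}$.

**Theorem 3.1:** Suppose that A2.1 and A2.2 hold.

(a) Let $0<\alpha<\alpha^*$, and put $r=\sqrt{\alpha/\alpha^*}$ and $\nu=\gamma-\alpha\sigma$. Then $\nu>0$ and

$$\Delta V\le-(1-r^2)\gamma\|z\|^2-(1-r)\alpha\sigma U+\frac{\alpha^2c^2}{(1-r)\nu}. \tag{7}$$

In particular, (5) holds with

$$K_z=(1-r^2)\gamma>0,\qquad K_y=(1-r)\alpha l>0,\qquad K=\frac{c^2}{(1-r)\nu},$$

where any $K>0$ may be used if $c=0$.

(b) For every $\alpha>0$, (5) holds with some $K_z,K_y\in\mathbb R$ and $K>0$.

*Proof:* (a) Since $\sigma\le L$, we have $\alpha\sigma\le\alpha L<\gamma\le1$, so $\nu>0$. Split $d(x)=h+w$, where $h=d(\mathbf 1y)$. By A2.1 and (3),

$$\|w\|\le L\|z\|,\qquad \|h\|\le L\sqrt U+c,\qquad \|\phi h\|^2=\tfrac1m|\nabla J(y)|^2\ge\sigma^2U. \tag{8}$$

The deviation obeys $z^+=(P-\phi)z-\alpha Mw-\alpha Mh$. The triangle inequality, followed by the Cauchy–Schwarz inequality with the weights $\lambda+\alpha\sigma+\nu=1$, gives

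$$\|z^+\|^2\le\lambda\|z\|^2+\frac\alpha\sigma\|Mw\|^2+\frac{\alpha^2}\nu\|Mh\|^2. \tag{9}$$

The mean obeys $y^+=y-\alpha(\bar h+\bar w)$, and $\nabla J(y)=m\bar h$. By (2) and $\alpha L\le1$,

$$\Delta U\le\frac{\alpha m}\sigma\Big((\bar h+\bar w)^2-2\bar h(\bar h+\bar w)\Big)=\frac\alpha\sigma\Big(\|\phi w\|^2-\|\phi h\|^2\Big). \tag{10}$$

Adding (9) and (10), and using (1) and $\alpha\sigma+\nu=\gamma$, we get

$$\Delta V\le-\gamma\|z\|^2+\frac\alpha\sigma\|w\|^2+\frac\alpha\nu\Big(\alpha\|h\|^2-\frac\gamma\sigma\|\phi h\|^2\Big).$$

Now insert (8), noting that $\alpha L^2=r^2\gamma\sigma$ and $(L\sqrt U+c)^2\le\frac{L^2U}r+\frac{c^2}{1-r}$. The result is

$$\Delta V\le-(1-r^2)\gamma\|z\|^2+\frac\alpha\nu\Big(-(1-r)\gamma\sigma U+\frac{\alpha c^2}{1-r}\Big).$$

This gives (7) because $\nu\le\gamma$. Then (5) follows because $\sigma U\ge l|y-y^*|^2$, by (3).

(b) Put $E=\|x-\mathbf 1y^*\|$, so that $E^2=\|z\|^2+m|y-y^*|^2$. Applying (2) at $y^*$ gives

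$$E^2\le V\le\tfrac L\sigma E^2. \tag{11}$$

Since $P\mathbf 1=\mathbf 1$ and $\|P\|=1$, (4) gives $E^+\le(1+\alpha L)E+\alpha c$. Hence

$$\Delta V\le V^+\le\tfrac{2L}\sigma\big((1+\alpha L)^2E^2+\alpha^2c^2\big),$$

which is of the form (5), after enlarging $K$ if $c=0$. ■

It remains to compare $\alpha^*$ with the published range.

**Corollary 3.1 (Theorem 3.1 of [1]):** Suppose that A2.1 and A2.2 hold, and that $L$ is also a Lipschitz constant for $\nabla J$, or merely that $ml\le4m^2+L^2/2$. Then (5) holds with positive $K_z$, $K_y$ and $K$ whenever $0<\alpha<\min\{\bar\alpha_1,\bar\alpha_2\}$.

*Proof:* If $\nabla J$ is $L$-Lipschitz, then $l\le L$, and so $ml\le mL\le4m^2+L^2/2$. Under this inequality, dropping positive terms from (6) gives

$$\bar\alpha_1\frac{mL^2}l\le\bar\alpha_1\frac{L^2}{l^2}\Big(4m^2+\frac{L^2}2\Big)<\frac{1-\lambda^2}2\le\gamma.$$

Thus $\bar\alpha_1<\alpha^*$, and Theorem 3.1(a) applies. ■

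The restriction $\alpha<\bar\alpha_2$ was not needed. Our constants $K_z$, $K_y$ and $K$ differ from those computed inside the proof in [1], whose values are not part of the statement there.

**Remark 3.1:** The stability conclusions of [1] follow directly from (7). Let $0<\alpha<\alpha^*$, and put

$$\rho=(1-r)\alpha\sigma\in(0,1),\qquad V_\infty=\frac{\alpha c^2}{(1-r)^2\sigma\nu}.$$

Since $(1-r^2)\gamma\ge\rho$, (7) implies $V^+-V_\infty\le(1-\rho)(V-V_\infty)$. By (11), the $k$th iterate satisfies

$$\|x[k]-\mathbf 1y^*\|^2\le(1-\rho)^kV[0]+V_\infty.$$

For every $\delta>0$, the compact set $\{V\le V_\infty+\delta\}$ is positively invariant, and every trajectory enters it in finite time. Since $V_\infty\to0$ as $\alpha\to0$, the point $\mathbf 1y^*$ is globally practically asymptotically stable. If $c=0$, the estimates converge to $y^*$ geometrically.

As in [1], the ultimate bound on the error has order $\sqrt\alpha$. The norm recursions of [5], [6] give the smaller order $\alpha$, on a shorter range of step sizes. ♢

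We next show that $\alpha^*$ is not an artifact of the proof. The construction is a variant of the two-agent example in [5, Lemma 4.1].

**Proposition 3.1:** Let $\lambda\in[0,1)$, $L>0$ and $l=(m-2j)L$, where $j$ is an integer with $1\le j<m/2$. There is a problem with these parameters, satisfying A2.1 and A2.2 with every $L_i=L$, such that:

(i) for $\alpha\ge\alpha^*$, (5) cannot hold with $K_z,K_y>0$;

(ii) for $\alpha>\alpha^*$, (4) has unbounded trajectories.

*Proof:* Let $e\in\{-1,1\}^m$ have exactly $j$ negative entries, and put $s=\bar e=\sigma/L\in(0,1)$. Take $P=\lambda I+\gamma\phi$ and $J_i(y)=e_iLy^2/2$. Then $J(y)=ly^2/2$ and $V=\|x\|^2$. The algorithm is $x^+=Ax$, with the symmetric matrix

$$A=I-\gamma M-\alpha L\,\mathrm{diag}(e).$$

For $q=\mathbf 1-se$ we have $(A-I)q=(\gamma s-\alpha L)(e-s\mathbf 1)$, and therefore

$$q^T(A-I)q=mLs(1-s^2)(\alpha-\alpha^*).$$

If $\alpha\ge\alpha^*$, then $A$ has an eigenvector $v$ with eigenvalue at least one. At $x=tv$ we then have $\Delta V\ge0$. With $K_z,K_y>0$, the right side of (5) tends to $-\infty$ as $t\to\infty$, which proves (i). If $\alpha>\alpha^*$, the eigenvalue exceeds one, which proves (ii). ■

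**Remark 3.2:** The additional hypothesis in Corollary 3.1 cannot simply be deleted. In Proposition 3.1 take $m=L=1000$, $j=450$ and $\lambda=0$. Then $l=10^5$, $\alpha^*=10^{-4}$ and $\bar\alpha_2=1/808$.

At $\alpha=1.5\times10^{-4}$, the left side of (6) equals $0.0675+0.3675<\frac12$, so $\alpha<\bar\alpha_1$. This step size lies in the range of [1] with $L=\max_iL_i$, yet the algorithm has unbounded trajectories. The proof in [1] does not cover this example, because its inequality (29) requires $\nabla J$ to be $L$-Lipschitz, whereas here the Lipschitz constant is $100L$. ♢

**Remark 3.3:** In our notation, Choi and Kim [5] prove boundedness for $\alpha<\gamma\sigma/(L(L+2\sigma))$, and their example diverges for $\alpha>\gamma\sigma/(L(L-2\sigma))$ when $L>2\sigma$. The sufficient condition in [6], stated for convex individual costs, is $\alpha<\gamma\sigma/(L(L+\sigma))$. Our threshold $\gamma\sigma/L^2$ exceeds both sufficient bounds, and it is exact for the parameters of Proposition 3.1. Larger steps can be admissible under further assumptions, such as convexity of each $J_i$ [3] or strong convexity of an associated penalized cost [12]. ♢

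## IV. CONCLUSIONS

For a fixed communication matrix satisfying A2.2, Lipschitz individual gradients and a strongly convex collective cost, the Lyapunov inequality of [1] follows from one descent step, one weighted Cauchy–Schwarz inequality and the Pythagorean theorem. Its decay coefficients are positive for all $0<\alpha<\gamma l/(mL^2)$. This range includes the published one under the Lipschitz condition used in the original proof, and it replaces the published one when that condition fails. We have shown it to be optimal when $l/L$ is a positive integer among $m-2,m-4,\ldots$, and have not determined the exact threshold for other ratios.
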